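# Less Greedy Search Can Need Fewer Samples Than Maximizing Any Decomposable, Score-Equivalent Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

Score-based causal discovery usually aims for the highest-scoring equivalence class. Less Greedy Equivalence Search (LGES) refuses some score-increasing insertions, and has been observed to gain accuracy by doing so. We prove that this gain can be out of reach for every decomposable, score-equivalent criterion, however well it is maximized.

For $2\le d\le p^{1-\varepsilon}$ and $0<\rho\le p^{-3}$, we construct a faithful Gaussian DAG model on $p$ randomly labelled variables. It contains a large clique and one edge of strength $\rho$ into a variable with $d$ other parents. As $p\to\infty$, LGES without its turning step recovers the true class from $6\log p/\rho^2$ samples, which is optimal up to a constant. Maximizing any such criterion requires $\Omega(\varepsilon^2d\log p/\rho^2)$ samples.

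We also quantify overfitting on general faithful Gaussian models. In the sample limit, likelihood maximization needs a worst-case edge penalty of $\Theta(d+\log p)$ at maximum in-degree $d$. A fixed-priority variant of LGES needs only $O(\log p)$ on every DAG. Under BIC, this separates exponential from polynomial sample size.

## 1 Introduction

A score-based method for causal discovery has two parts: a criterion that ranks Markov equivalence classes (MECs), and a search for the best class. Greedy Equivalence Search (GES) [1] is the standard example. The criterion is usually held responsible for statistical accuracy, and the search is judged by how well it optimizes.

Ejaz and Bareinboim [2] reported a finding that does not fit this division. Their algorithm, LGES, vetoes some insertions that would increase the score. In simulations, it makes as few as half the structural errors of GES. Their theory concerns the sample limit, where GES is already correct, so it does not explain the gain.

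One possible explanation is that the veto compensates for a poorly tuned score. In that case, a better score maximized exactly would do at least as well. We show that this is false in general.

The reason is multiple testing. A clique can be ordered in many equivalent ways, and each order offers new parent sets against which to try a false edge. A local score sees only one variable and its parents, so it cannot tell how many other parent sets were tried. LGES lets a pair through only if it passes a test in one fixed DAG.

Our results are for faithful Gaussian models, and we omit the turning step of LGES throughout.

1. **A separation from score maximization.** In Sec. 3, we give models on which LGES has optimal sample complexity up to a constant. Maximizing any decomposable, score-equivalent criterion costs an extra factor $\Omega(\varepsilon^2 d)$, where $d$ can be as large as $p^{1-\varepsilon}$ (Thm. 1). The criterion may be Bayesian, nonparametric, or designed for the model.
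2. **The penalty that each approach needs.** In Sec. 4, we show that the smallest edge penalty that makes likelihood maximization reliable in the sample limit, at in-degree $d$, is $\Theta(d+\log p)$ (Thm. 2). For a fixed-priority variant of LGES, $O(\log p)$ suffices at every in-degree (Thm. 3).
3. **Exact false-positive rates.** In Sec. 5, we compute the leading term of the probability that each insertion strategy leaves the true MEC under BIC, for every fixed model (Thm. 4).

Related work is discussed in Appendix A, and all proofs are in Appendix B.

## 2 Background

**Notation.** We observe $n$ independent samples of $p$ variables from a nondegenerate Gaussian $P$ with known mean zero. $P$ is Markov and faithful to a DAG $\mathcal G^*$ with MEC $\mathcal E^*$. The parents of $B$ in $\mathcal G$ are $\mathbf{Pa}^{\mathcal G}_B$. Logarithms are natural.

**Tests.** A *test* $(A,B\mid\mathbf S)$ consists of an unordered pair of endpoints and a conditioning set. Let $r$ and $\hat r$ be its population and sample partial correlations, and let
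$$\Lambda(A,B\mid\mathbf S)=-n\log(1-\hat r^2).$$
The test is *null* if $r=0$.

**Scores.** Let $S_\lambda(\mathcal G)$ be twice the maximized log-likelihood, minus $\lambda$ times the number of edges. BIC is the case $\lambda=\log n$. Adding $A\to B$ to $\mathcal G$ changes $S_\lambda$ by $\Lambda(A,B\mid\mathbf{Pa}^{\mathcal G}_B)-\lambda$ [3, Lemma 5.1]. A test *rejects* if $\Lambda>\lambda$.

Our lower bound covers a much larger class of scores.

**Definition 1 (Standard score).** A score is *standard* if it has the following two properties.

1. It is *decomposable*: it equals $\sum_B s(B,\mathbf{Pa}_B^{\mathcal G})$, where $s(B,\mathbf S)$ depends on the data only through the columns of $B$ and $\mathbf S$.
2. It is *score-equivalent*: Markov equivalent DAGs receive equal scores.

The local functions are otherwise arbitrary measurable functions. They may depend on $n$, $p$ and the variable labels. Examples include $S_\lambda$ and the BGe score [4].

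**Operators.** An Insert operator adds an edge to some DAG in the current MEC, and a Delete operator removes one. Under $S_\lambda$, each operator is decided by one test. An MEC is a *strict local optimum* if every such operator strictly lowers its score.

A unique global maximizer is a strict local optimum. Barring ties, so is the output of any search that stops only when no operator improves the score.

**Less Greedy Equivalence Search [2].** LGES alternates two steps until neither applies. First, it applies highest-scoring deletions while they improve the score. Second, it applies the highest-scoring insertion among the ordered pairs that pass a veto.

The veto uses a representative $\mathcal G$ of the current MEC, chosen by any fixed rule.

- Under **SafeInsert**, $(A,B)$ passes if adding $A\to B$ to $\mathcal G$ gives a DAG with a higher score.
- Under **ConservativeInsert**, $(A,B)$ must pass the same check, and every Insert operator that adds $A\to B$ must increase the score.

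This follows the pseudocode of [2], with no prior knowledge and no turning step.

## 3 Less greedy search versus score maximization

### 3.1 A weak edge and its imitations

We build a model with one weak true edge and many false edges that can imitate it.

**Definition 2 (The model $\mathcal M(p,d,\rho)$).** Set
$$\beta=\frac1{d+1},\qquad \mu=\rho\sqrt{\frac{2\beta}{1-\rho^2}},\qquad k=\Big\lfloor\frac p{4d}\Big\rfloor .$$
The model has three independent parts. Below, $U$, $X$ and all the $e$'s are independent standard normals.

1. A *diamond* $\mathbf D=\{U,Y\}\cup\mathbf T$, where $\mathbf T=\{T_1,\dots,T_d\}$, with one further cause $X$:
$$T_i=U+e_i,\qquad Y=\beta\sum_iT_i+\mu X+\sqrt{2\beta}\,e .$$
2. A *clique* $\mathbf K=\{Y^\circ\}\cup\{Z_{ij}:i\le d,\ j\le k\}$:
$$Z_{ij}=L+e_{ij},\qquad Y^\circ=L+\sqrt\beta\,e^\circ,\qquad L\sim N(0,1+\mu^2).$$
3. A *pool* of isolated variables with variance $1/(1+\mu^2)$, bringing the total to $p$.

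The variable $L$ only serves to specify the covariance of $\mathbf K$. The true DAG is complete on $\mathbf K$, and its other edges are $U\to T_i$, $T_i\to Y$ and $X\to Y$. The last edge has strength $r(X,Y\mid\mathbf T)=\rho$.

**Example 1.** Choose a pool variable $\tilde X$, and form $\tilde{\mathbf T}$ by choosing one $Z_{ij}$ for each $i$. Some DAG in $\mathcal E^*$ has $\mathbf{Pa}_{Y^\circ}=\tilde{\mathbf T}$, and the false edge $\tilde X\to Y^\circ$ can be added to it.

There are at least $k^{d+1}$ such choices. We will show that, when $n\rho^2$ is below a small multiple of $d\log p$, one can be selected so that the *entire data matrix* of $(\tilde X,Y^\circ,\tilde{\mathbf T})$ has nearly the same law as that of $(X,Y,\mathbf T)$. A local score then accepts the false edge about as often as the true one. ∎

### 3.2 The separation

**Theorem 1 (Separation from every standard score).** *Fix $\varepsilon\in(0,1)$. Let $2\le d\le p^{1-\varepsilon}$ and $0<\rho\le p^{-3}$. Draw the data from $\mathcal M(p,d,\rho)$, with labels assigned to the variables uniformly at random. The following hold as $p\to\infty$, uniformly in $d$, $\rho$ and $n$.*

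*(a) If $n\ge6\log p/\rho^2$, then LGES with score $S_{5\log p}$, started from the empty graph, returns $\mathcal E^*$ with probability $1-o(1)$. This holds for both insertion strategies.*

*(b) If $n\le\varepsilon^2d\log p/(256\rho^2)$, then for every standard score, $\mathcal E^*$ is a strict local optimum with probability at most $1/2+o(1)$. The error term does not depend on the score.*

*(c) If $n\le\log p/(2\rho^2)$, then every estimator of $\mathcal E^*$ errs with probability at least $1/2-o(1)$.*

The score in (b) may be designed with full knowledge of the model up to its labelling. In particular, (b) applies to the score that LGES uses in (a). Where the two ranges overlap, LGES succeeds by declining to maximize its own score.

**Remark 1.** For fixed $\varepsilon$, the bound in (b) has the right order. Penalize the likelihood by $16(j+1)\log p$ for the $(j+1)$-th parent of each variable. This standard score makes $\mathcal E^*$ a strict local optimum with probability $1-o(1)$ once $n\ge32(d+1)\log p/\rho^2$.

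## 4 How large must the penalty be?

We now turn to general models and the score $S_\lambda$.

**Theorem 2 (Penalty for score maximization).**

*(a) Let $P$ be Gaussian and faithful to a DAG with maximum in-degree at most $d$. For fixed $\lambda\ge12d+36\log p$,*
$$\limsup_{n\to\infty}\ \Pr(\mathcal E^*\text{ is not the unique maximizer of }S_\lambda)\le1/p .$$

*(b) For $2\le d\le p-2$, there is a faithful Gaussian model with in-degree at most $d$ and all nonzero partial correlations at least $1/(3d+4)$, with the following property. If $\lambda\le d/13$ and $n\ge p^2$, some insertion improves on $\mathcal E^*$ with probability $1-o(1)$ as $d\to\infty$.*

On the empty graph, the $\binom p2$ marginal statistics converge to independent $\chi^2_1$ variables. Their maximum is $(4+o(1))\log p$ in probability. Together with Thm. 2, this shows that the worst-case minimal penalty is $\Theta(d+\log p)$.

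A less greedy search can remove the dependence on $d$. The following variant takes the first improving move in an order fixed before seeing the data. The order could encode prior knowledge, as in the priority scheme of [2].

**Algorithm 1 (Fixed-priority LGES).** Start from any MEC fixed in advance.

1. While some edge addition to the representative of the current MEC increases $S_\lambda$, apply the first one.
2. While some Delete operator increases $S_\lambda$, apply the first one.

**Theorem 3 (Penalty for less greedy search).** *Let $P$ be Gaussian and faithful to any DAG, with all nonzero partial correlations at least $\gamma\in(0,1]$ in absolute value. If $n\ge4096(p+\lambda)/\gamma^2$, then Algorithm 1 returns $\mathcal E^*$ with probability at least $1-p^4e^{-\lambda/4}-2e^{-p}$.*

**Corollary 1 (An exponential gap under BIC).** *Take the model of Thm. 2(b) with $d=p-2$, and let $p^{20}\le n\le e^{(p-2)/13}$. With probability $1-o(1)$ as $p\to\infty$, Algorithm 1 with BIC returns $\mathcal E^*$ and exact BIC maximization does not.*

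## 5 Exact false-positive rates under BIC

For a fixed model, the effect of the veto can be counted exactly. Let $\mathcal G$ be the representative of $\mathcal E^*$, and define three numbers.

- $N_{\rm greedy}$ is the number of distinct tests of Insert operators at $\mathcal E^*$.
- $N_{\rm safe}$ is the number of distinct tests $(A,B\mid\mathbf{Pa}_B^{\mathcal G})$ over the edges $A\to B$ that can be added to $\mathcal G$.
- $N_{\rm cons}$ is the same count, restricted to edges $A\to B$ whose Insert operators all have the same test.

**Theorem 4 (Exact rates).** *Fix a faithful Gaussian model, use BIC, and let*
$$\alpha_n=\Pr(\chi_1^2>\log n)\sim\sqrt{\frac2{\pi n\log n}} .$$
*As $n\to\infty$, a search started at $\mathcal E^*$ returns a wrong MEC with probability $(N+o(1))\alpha_n$. Here $N$ is $N_{\rm greedy}$ with no veto, $N_{\rm safe}$ with SafeInsert, and $N_{\rm cons}$ with ConservativeInsert. Exact BIC maximization errs with probability at least $(N_{\rm greedy}+o(1))\alpha_n$.*

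If $\mathcal G^*$ has $m$ non-adjacent pairs, then
$$N_{\rm cons}\le N_{\rm safe}\le N_{\rm greedy},\qquad m\le N_{\rm safe}\le2m .$$
The gap can be exponential. A clique on $p-1$ variables with one isolated variable has $m=p-1$ and $N_{\rm greedy}=(p-1)2^{p-2}$.

**Remark 2.** These counts give an informal check against the simulations of [2], assuming standard BIC. At $n=10^4$, we have $\alpha_n\approx0.0024$. With about $2p$ true edges, the interval $[m\alpha_n,2m\alpha_n]$ is roughly $[36,72]$ for $p=175$ and $[74,148]$ for $p=250$. The mean structural errors reported for LGES with SafeInsert are 68 and 133. This suggests that false positives explain much of the observed error, although Thm. 4 does not cover that regime.

## 6 Conclusions

Declining to maximize a score can improve sample complexity by an unbounded factor, and no decomposable, score-equivalent criterion can always recover the loss. The search can therefore be part of the statistical method, beyond its role as an optimizer.

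Thm. 1 is a separation on constructed Gaussian models with a large clique and one very weak edge. It does not show that LGES is better on every model, and it makes no claim about running time. When all in-degrees are $O(\log p)$, Thm. 2(a) shows that a logarithmic penalty already prevents overfitting in the sample limit. We do not know whether Thm. 3 holds for LGES with its original highest-score choice of moves.

## Appendix A: Background and related works

### A.1 Previous results

We use the following facts.

- **(F1)** Two DAGs are Markov equivalent exactly when they have the same skeleton and v-structures [5]. Equivalent DAGs are connected by covered edge reversals (see [1]).
- **(F2)** If a Gaussian $P$ is not Markov to $\mathcal G$, then some edge that can be added to $\mathcal G$ has a non-null test. This follows from the local Markov property, as in [1, Lemma 9].
- **(F3)** Suppose $P$ is faithful to $\mathcal G^*$ and Markov to an MEC $\mathcal E\ne\mathcal E^*$. Then some Delete operator at $\mathcal E$ has a null test [1, Thm. 4]. Deletions with null tests preserve the Markov property.
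- **(F4)** The sample partial correlation given $\mathbf S$ has the law of an ordinary sample correlation from $n-|\mathbf S|$ observations with correlation $r$. For a null test, $\hat r^2\sim\mathrm{Beta}\big(\tfrac12,\tfrac{n-|\mathbf S|-1}2\big)$ [6, Ch. 4, adjusted for known mean].
- **(F5)** The singular values of an $n\times p$ standard Gaussian matrix lie within $\sqrt p+t$ of $\sqrt n$, with probability at least $1-2e^{-t^2/2}$ [7].
- **(F6)** For nested smooth Gaussian models that contain $P$ and differ in dimension by $q$, twice the log-likelihood ratio converges in law to $\chi_q^2$ [8, Ch. 16].

### A.2 Related works

The two vetoes, and the observation that they improve accuracy, are due to [2]. The link between Gaussian score changes and partial correlation tests is developed in [3].

Zuk, Margel and Domany [9] studied the asymptotic probabilities of underfitting and overfitting in Bayesian network selection, and found that overfitting dominates. Thm. 4 is in this tradition. It adds exact constants for the three insertion rules.

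High-dimensional guarantees for particular penalties and priors appear in [3, 10, 11, 12]. These give sufficient conditions for success. Thm. 1(b) gives a necessary condition for all standard scores at once, and we know of no earlier bound of this kind. Explicit false-positive control for causal discovery is studied in [13].

Large undirected cliques are known to force exponentially many independence queries [14]. Here they create a statistical cost, which remains with unlimited computation.

Our selection argument uses rejection sampling to imitate a shifted Gaussian. The idea is borrowed from average-case reductions, such as the rejection kernels of [15].

## Appendix B: Proofs

### B.1 Preliminary lemmas

For a null test $(A,B\mid\mathbf S)$, let $R_A$ and $R_B$ be the standardized population residuals of $A$ and $B$ given $\mathbf S$. Let $M$ be the sample mean of $R_AR_B$.

**Lemma 1.** *Let $n>p$.*

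*(i) A null test satisfies $\Pr(\Lambda>x)\le\exp\{-x(n-p)/(2n)\}$.*

*(ii) Suppose $\eta=3(\sqrt p+t)/\sqrt n\le1/2$. With probability at least $1-2e^{-t^2/2}$, all tests satisfy $|\hat r-r|\le4\eta$, and all null tests satisfy $|\hat r-M|\le6\eta^2$.*

*Proof.* (i) $\mathrm{Beta}(1/2,b)$ is stochastically smaller than $\mathrm{Beta}(1,b)$, whose tail at $u$ is $(1-u)^b$. Apply (F4) with $u=1-e^{-x/n}$.

(ii) By (F5), the sample covariance satisfies $(1-\eta)\Sigma\preceq\hat\Sigma\preceq(1+\eta)\Sigma$ with the stated probability. These inequalities pass to submatrices and Schur complements. Scale the conditional covariance of $(A,B)$ to have unit diagonal. Each entry of its sample version is then off by at most $\eta$, so $|\hat r-r|\le2\eta/(1-\eta)\le4\eta$.

For a null test, $R_A$, $R_B$ and a whitened basis of $\mathbf S$ are orthonormal under $P$. Hence $|M|\le\eta$. The sample partial covariance of $R_A,R_B$ is $M-u^\top C^{-1}u'$, with $\|u\|,\|u'\|\le\eta$ and $\|C^{-1}\|\le2$. The sample partial variances lie in $[1-\eta,1+\eta]$. Thus $|\hat r-M|\le3\eta^2/(1-\eta)\le6\eta^2$. ∎

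Call $\mathbf K$ and $\mathbf D$ the *blocks* of $\mathcal M(p,d,\rho)$. Call a test *strong* if $|r|\ge p^{-2}$.

**Lemma 2.** *Under the conditions of Thm. 1, the following hold for large $p$.*

*(i) A test with both endpoints in one block is strong, except for two kinds of null test: $(T_i,T_j\mid\mathbf S)$ with $U\in\mathbf S$ and $Y\notin\mathbf S$, and $(U,Y\mid\mathbf S)$ with $\mathbf T\subseteq\mathbf S$.*

*(ii) Every other test has $|r|\le\rho$. Moreover, $r(X,Y\mid\mathbf T)=\rho$ and $|r(X,Y\mid\emptyset)|\le3\rho/4$.*

*(iii) The model is faithful to the stated DAG.*

*Proof.* Variables in other independent parts can be dropped from conditioning sets. We use one formula repeatedly. Suppose each variable $a$ equals a common factor $F$ plus independent noise of variance $\psi_a$. Then any two have conditional covariance
$$\operatorname{Var}(F\mid\mathbf S)=\Big(1/\operatorname{Var}F+\sum_{a\in\mathbf S}1/\psi_a\Big)^{-1}.\tag{1}$$

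(i) In $\mathbf K$, expression (1) is at least $1/p$, and all variances are at most 3. So every test is strong.

In $\mathbf D$, the variable $X$ is either conditioned on or absorbed into the noise of $Y$. That noise then has variance $s^2\in[2\beta,3\beta]$, and all variances are at most 2.

We have $\mathbb E[U\mid\mathbf T]=\beta\sum_iT_i$ and $\operatorname{Var}(U\mid\mathbf T)=\beta$. So $(\mathbf T,Y)$ has a one-factor law with $\psi_Y=s^2-\beta\ge\beta$. By (1), tests that do not involve $U$ have conditional covariance at least $\beta/2$.

For the remaining tests, put $\mathbf S'=\mathbf S\cap\mathbf T$, $\ell=d-|\mathbf S'|$ and $v=1/(1+|\mathbf S'|)\ge\beta$. The conditional covariances are as follows.

| Endpoints | Condition | Conditional covariance |
|---|---|---|
| $T_i,Y$ | $U\in\mathbf S$ | $\beta$ |
| $T_i,T_j$ | $U\in\mathbf S,\ Y\notin\mathbf S$ | $0$ |
| $T_i,T_j$ | $U,Y\in\mathbf S$ | $-\beta^2/(\beta^2\ell+s^2)$ |
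| $U,Y$ | any | $\beta\ell v$ |
| $U,T_i$ | $Y\notin\mathbf S$ | $v$ |
| $U,T_i$ | $Y\in\mathbf S$ | $vs^2/(\beta^2\ell(\ell v+1)+s^2)$ |

Both denominators are conditional variances of $Y$, so they are at most 2. Every nonzero entry is therefore at least $\beta^2/2$ in absolute value. This gives $|r|\ge\beta^2/4\ge p^{-2}$.

(ii) Only tests with endpoint $X$ can be non-null. The definition of $\mu$ gives $r(X,Y\mid\mathbf T)=\rho$. The variance of $X$ given all other variables is then $1-\rho^2$, so no partial correlation with endpoint $X$ exceeds $\rho$ in absolute value. Since $\beta\le1/3$,
$$\frac{r(X,Y\mid\emptyset)^2}{\rho^2}=\frac{2\beta+\mu^2}{1+\beta+\mu^2}\le\frac12+o(1).$$

(iii) The null tests in (i) are d-separations, so it remains to check tests with endpoint $X$. We always have $\operatorname{Cov}(X,Y\mid\mathbf S)=\mu\ne0$.

Let $A\in\{U\}\cup\mathbf T$. If $Y\notin\mathbf S$, then $X$ and $A$ are d-separated. If $Y\in\mathbf S$, then $\operatorname{Cov}(X,A\mid\mathbf S)$ is a nonzero multiple of $\operatorname{Cov}(A,Y\mid\mathbf S\setminus\{Y\})$. This vanishes only if $A=U$ and $\mathbf T\subseteq\mathbf S$, which is again a d-separation. ∎

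**Lemma 3 (Selection).** *Let $W_1,\dots,W_k$ be independent $N(0,I_n)$ vectors, and let $\|a\|^2\le\theta^2\le\frac12\log k$. There is a randomized choice of index $J$ such that the total variation distance between $W_J$ and $N(a,I_n)$ is at most*
$$e^{-\sqrt k/2}+e^{-(\log k)^2/(32\theta^2)} .$$

*Proof.* Let $f$ be the density of $N(a,I_n)$ relative to $N(0,I_n)$. Accept each $j$ independently with probability $\min\{1,f(W_j)/\sqrt k\}$. Let $J$ be the first accepted index, or 1 if there is none.

Under $N(a,I_n)$, the variable $\log f$ is normal with mean $\|a\|^2/2$ and variance $\|a\|^2$. So the probability $\delta$ of $\{f>\sqrt k\}$ under this law is at most $1/2$ and at most $e^{-(\log k)^2/(32\theta^2)}$.

Each index is accepted with probability at least $(1-\delta)/\sqrt k$. Hence none is accepted with probability at most $e^{-\sqrt k/2}$.

An accepted vector has relative density proportional to $\min\{f,\sqrt k\}$, with normalizing constant at most 1. This density is at least $f$ on $\{f\le\sqrt k\}$, so its distance from $N(a,I_n)$ is at most $\delta$. ∎

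### B.2 Proof of Theorem 1

**Part (a).** Fix the labelling, and let $\lambda=5\log p$. Let $\mathcal E^-$ be the MEC of the true DAG without $X\to Y$. Since $d\ge2$, the edges into $Y$ lie in v-structures. So $Y$ is a sink with parents $\mathbf T$ throughout $\mathcal E^-$, and with parents $\mathbf T\cup\{X\}$ throughout $\mathcal E^*$.

We first establish three events, each of probability $1-o(1)$.

*(E1) All strong tests reject, and each has a larger statistic than any test whose endpoints do not share a block.*

Apply Lemma 1(ii) with $t=\sqrt{2p}$. Since $n\ge p^6$, we have $\eta=O(p^{-5/2})$. Strong tests have $|\hat r|\ge p^{-2}/2$, so $\Lambda\ge p^2/4>\lambda$. Tests whose endpoints do not share a block have $|\hat r|\le\rho+4\eta<p^{-2}/2$.

*(E2) All null tests contained in $\mathbf D$ have $\Lambda<\lambda$. So do all null tests of edge additions to the representatives of $\mathcal E^-$ and $\mathcal E^*$.*

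Consider the latter tests, together with $(U,Y\mid\mathbf T)$ and all $(T_i,T_j\mid U)$. This is a fixed list of at most $3p^2$ null tests. By Lemma 1(i), all have $\Lambda\le4.5\log p$ with probability $1-o(1)$.

By Lemma 2, any remaining null test in $\mathbf D$ has the form $(T_i,T_j\mid\{U\}\cup\mathbf S')$ with $\mathbf S'\subseteq\mathbf T$. Its population residuals are $e_i$ and $e_j$ for every $\mathbf S'$. By Lemma 1(ii), its $\hat r$ is within $12\eta^2$ of that of $(T_i,T_j\mid U)$. Since $\sqrt n\,\eta^2=o(1)$, its statistic is at most $(4.5+o(1))\log p$.

*(E3) $\Lambda(X,Y\mid\mathbf T)$ exceeds both $\lambda$ and $\Lambda(X,Y\mid\emptyset)$.*

By (F4), both sample correlations have error $O_P(n^{-1/2})=o_P(\rho)$. The claim follows from Lemma 2(ii) and $n\rho^2\ge6\log p$.

We now follow the search on these events.

*Reaching $\mathcal E^-$.* Suppose all edges of the current state lie within blocks, as they do initially. Consider an insertion step with representative $\mathcal G$, and suppose the law of $\mathbf K\cup\mathbf D$ is not Markov to $\mathcal G$. We claim that some edge can be added to $\mathcal G$ whose Insert operators all have strong tests.

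If a true within-block adjacency is missing, add it in a direction compatible with $\mathcal G$. Lemma 2(i) gives the claim.

Otherwise, (F2) gives an addable edge $A\to B$ with a non-null test. The pair must be $\{T_i,T_j\}$ or $\{U,Y\}$. By Lemma 2(i), whether a test of this pair is null depends only on which true common neighbors are conditioned on. These are also common neighbors in $\mathcal G$.

The conditioning set of every Insert operator for $A\to B$ d-separates $A$ and $B$ in $\mathcal G$. It therefore contains a common neighbor exactly when that neighbor is a non-collider between them. So all these tests are non-null, and hence strong. This proves the claim.

By (E1), this pair passes either veto, and the highest-scoring insertion that passes lies within a block. Deletions also keep all edges within blocks.

The score strictly increases with each move. So the search eventually reaches an insertion step at which the law of $\mathbf K\cup\mathbf D$ is Markov to the state. No deletion improves the score at an insertion step. By (F3) and (E2), the state is $\mathcal E^-$.

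*The last insertion.* In the representative of $\mathcal E^-$, no parent set contains $X$ or $Y$. Also, $X$ is independent of all variables other than $Y$, taken jointly. Thus the only additions with non-null tests are $X\to Y$ and $Y\to X$. By (E2), all other pairs are vetoed.

Each of these two ordered pairs has a single Insert test, with conditioning set $\mathbf T$ or $\emptyset$ respectively. By (E3), LGES inserts $X\to Y$ and reaches $\mathcal E^*$.

*Stopping.* At $\mathcal E^*$, (E1) and (E3) rule out every deletion, and (E2) vetoes every insertion.

**Part (b).** We construct the selection of Example 1. In this part, each variable denotes its data column in $\mathbb R^n$. The selection may use $L$ and extra randomness, because it only needs to exhibit an operator. It does not use the labels.

Put $\theta^2=\varepsilon^2\log p/64$. Since $\mu^2\le2\rho^2/d$, the assumption on $n$ gives $n\mu^2\le\theta^2/2$. Chebyshev's inequality then gives
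$$\Pr(\mu^2\chi_n^2>\theta^2)=o(1).\tag{2}$$
Also, $\log k\ge(\varepsilon-o(1))\log p$. So each application of Lemma 3 with this $\theta$ has error at most $p^{-2+o(1)}$.

Let $\tau=1/(1+\mu^2)$. We select in two steps.

1. Given $L$, choose $\tilde X$ from $k$ pool variables, with target law $N(\mu\tau L,\tau I_n)$. After standardization, the squared shift is $\mu^2\tau\|L\|^2$, which has the law $\mu^2\chi^2_n$.
2. Given $\tilde X$, choose $\tilde e_i$ from $e_{i1},\dots,e_{ik}$, independently for each $i$, with target law $N(-\mu\tilde X,I_n)$. Let $\tilde T_i=L+\tilde e_i$ be the corresponding clique variable.

Under the target law of step 1, $\tilde X$ and $\tilde U=L-\mu\tilde X$ are independent $N(0,I_n)$ vectors. So the squared shift in step 2 also has the law $\mu^2\chi_n^2$. If either squared shift exceeds $\theta^2$, choose arbitrarily. By (2) and $d+1$ applications of Lemma 3, the joint law of the selection is within $o(1)$ of its target in total variation.

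Under the target law,
$$\tilde T_i=\tilde U+e_i',\qquad Y^\circ=\tilde U+\mu\tilde X+\sqrt\beta\,e^\circ,$$
where $\tilde U,\tilde X,e^\circ,e'_1,\dots,e'_d$ are independent standard Gaussian vectors. Given $\tilde X$ and $\tilde{\mathbf T}$, the vector $Y^\circ$ therefore has mean $\beta\sum_i\tilde T_i+\mu\tilde X$ and covariance $2\beta I_n$. This is exactly the law in the diamond. Hence
$$d_{\rm TV}\big((\tilde X,Y^\circ,\tilde{\mathbf T}),\ (X,Y,\mathbf T)\big)=o(1).\tag{3}$$

Now take any standard score, and define
$$\Delta=s(Y,\mathbf T\cup\{X\})-s(Y,\mathbf T),\qquad
\tilde\Delta=s(Y^\circ,\tilde{\mathbf T}\cup\{\tilde X\})-s(Y^\circ,\tilde{\mathbf T}).$$
Both are the same function of an ordered tuple of $d+2$ labels and the corresponding columns. In both cases, the labels form a uniformly random tuple of distinct labels, independent of the columns. By (3), the laws of $\Delta$ and $\tilde\Delta$ differ by $o(1)$ in total variation.

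Deleting $X\to Y$ changes the score of $\mathcal E^*$ by $-\Delta$. By score equivalence, the insertion in Example 1 changes it by $\tilde\Delta$. Strict local optimality requires both $\Delta>0$ and $\tilde\Delta<0$. Therefore
$$2\Pr(\mathcal E^*\text{ is a strict local optimum})\le\Pr(\Delta>0)+\Pr(\tilde\Delta<0)\le1+o(1).$$

**Part (c).** Reveal the labels of $\mathbf K\cup\mathbf D$. The label of $X$ remains uniform over at least $p/2$ possibilities, and these give distinct MECs.

Take as reference the distribution with the same law on $\mathbf K\cup\mathbf D$ and all other variables independent $N(0,\tau)$. Each possibility has Kullback–Leibler divergence
$$-\tfrac12\log(1-\rho^2)+\tfrac12\big(\mu^2-\log(1+\mu^2)\big)\le\rho^2$$
from this reference. Fano's inequality bounds the error probability below by
$$1-\frac{n\rho^2+\log2}{\log(p/2)}\ge\frac12-o(1).\qquad∎$$

**Proof of Remark 1.** A covered edge reversal exchanges two in-degrees, so the score is standard by (F1).

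There are at most $p^{j+2}$ tests with $|\mathbf S|=j$. By Lemma 1(i), a null one exceeds $16(j+1)\log p$ with probability at most $p^{-4(j+1)}$. So all insertions at $\mathcal E^*$ lower the score with probability $1-o(1)$.

As in (E1), within-block edges have $\Lambda\ge np^{-4}/4>16p\log p$. As in (E3), the weak edge has $\Lambda\ge(1-o_P(1))n\rho^2$, which exceeds $16(d+1)\log p$ with probability $1-o(1)$. So all deletions lower the score too. ∎

### B.3 Proof of Theorem 2

**Part (a).** An MEC to which $P$ is not Markov loses order $n$ in likelihood, so it can be ignored in the limit. Let $P$ be Markov to $\mathcal G$. Then the skeleton of $\mathcal G$ contains that of $\mathcal G^*$. We count the possible MECs with $q$ extra edges.

We first record an observation. *An unshielded triple of $\mathcal G$ formed by two true adjacencies has the same collider status in $\mathcal G$ and $\mathcal G^*$.* Indeed, a set that separates its endpoints in $\mathcal G$ also separates them in $\mathcal G^*$. In either graph, this set contains the middle vertex exactly when that vertex is a non-collider.

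Let $\mathbf Q$ be the set of endpoints of the extra edges, so $|\mathbf Q|\le2q$. By the observation and (F1), the MEC is determined by the extra edges and the parent sets of the vertices in $\mathbf Q$. In particular, $q=0$ gives $\mathcal E^*$.

There are at most $p^{2q}$ choices of extra edges. There are at most $p^{2q}$ orders of $\mathbf Q$, and an order fixes all parents within $\mathbf Q$.

For $B\in\mathbf Q$, the parents outside $\mathbf Q$ are true parents or true children of $B$.

- The true parents give at most $2^d$ choices.
- The true children must form a clique of $\mathcal G^*$. Otherwise two of them would form a v-structure at $B$ in $\mathcal G$, contradicting the observation. A nonempty clique consists of its last vertex and some of that vertex's parents. The last vertex is not $B$, so there are at most $1+(p-1)2^d\le p2^d$ choices.

The number of MECs is thus at most $p^{4q}(p4^d)^{2q}=(p^616^d)^q$.

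By (F6), each of them scores at least as high as $\mathcal E^*$ with limiting probability $\Pr(\chi_q^2\ge q\lambda)\le(\sqrt2e^{-\lambda/4})^q$. The union bound is at most
$$\sum_{q\ge1}\big(\sqrt2\,p^616^de^{-\lambda/4}\big)^q\le\sum_{q\ge1}\big(\sqrt2\,p^{-3}\big)^q\le1/p .$$

**Part (b).** Put $h=\lfloor d/2\rfloor$ and $\beta=1/(h+1)$. Use the clique of Definition 2 with $h$ in place of $d$, with $k=2$, and with $\mu=0$. Make all other variables isolated standard normals, and let $X$ be one of them.

By (1), the model is faithful and its nonzero partial correlations are at least $1/(6h+4)$. Its maximum in-degree is $2h$.

The variables $w_{ij}=-\langle e_{ij},X\rangle/\|X\|$ are independent standard normals. For each $i$, choose the index $j_i$ with the larger $w_{ij}$, and let $\tilde{\mathbf T}=\{Z_{ij_i}\}$. The standardized population residual of $Y^\circ$ given this set is
$$R=\frac{\beta L+\sqrt\beta\,e^\circ-\beta\sum_ie_{ij_i}}{\sqrt{2\beta}} .$$
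The maximum of two independent standard normals has mean $1/\sqrt\pi$. Hence
$$\frac{\langle X,R\rangle}{\|X\|}=\sqrt{\beta/2}\,\sum_i\max_jw_{ij}+O_P(1)=(1+o_P(1))\sqrt{\frac h{2\pi}} .$$

Apply Lemma 1(ii) to the $2h+2$ relevant variables with $t=\sqrt d$. It covers all conditioning sets at once, including the selected one, and $\sqrt n\,\eta^2=O(d/\sqrt n)=O(1)$. Therefore
$$\Lambda(X,Y^\circ\mid\tilde{\mathbf T})\ge n\hat r^2=(1+o_P(1))\frac d{4\pi}.$$
Since $4\pi<13$, the corresponding insertion improves the score with probability $1-o(1)$. ∎

### B.4 Proof of Theorem 3 and Corollary 1

Consider the ideal run of Algorithm 1, in which a test rejects exactly when it is non-null. This run is deterministic. By (F2) and (F3), it ends at $\mathcal E^*$.

Its forward phase visits at most $\binom p2+1$ states and makes at most $p(p-1)$ tests at each. In its backward phase, every null test encountered deletes an edge. So the ideal run meets at most $p^4$ null tests. By Lemma 1(i), they all have $\Lambda<\lambda$, except with probability $p^4e^{-\lambda/4}$.

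Apply Lemma 1(ii) with $t=\sqrt{2p}$. Then $4\eta\le32\sqrt{p/n}\le\gamma/2$. Except with probability $2e^{-p}$, every non-null test has $\Lambda\ge n\gamma^2/4>\lambda$.

On these two events, the actual run agrees with the ideal run at every step. This proves Thm. 3.

For Corollary 1, take $\gamma=1/(3p)$ and $\lambda=\log n\le d/13$. For large $p$, Thm. 3 applies and gives error at most $1/p+2e^{-p}$. By Thm. 2(b), $\mathcal E^*$ fails to maximize BIC with probability $1-o(1)$. ∎

### B.5 Proof of Theorem 4

By Lemma 1(ii), the probability that a deletion improves on $\mathcal E^*$ is exponentially small in $n$. All Insert tests at $\mathcal E^*$ are null.

*One test.* By (F4), with $b=(n-|\mathbf S|-1)/2$, the density of $\Lambda$ is
$$\frac{(1-e^{-x/n})^{-1/2}\,e^{-bx/n}}{n\,\mathrm B(1/2,b)} .$$
Its ratio to the $\chi_1^2$ density tends to 1 uniformly on $(0,\sqrt n]$. The tail beyond $\sqrt n$ is negligible by Lemma 1(i). So each test rejects with probability $(1+o(1))\alpha_n$.

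*Two tests.* We first show that the polynomial $R_AR_B$, up to sign, determines an Insert test $(A,B\mid\mathbf S)$.

The set $\mathbf S$ is the parent set of $B$ in a member of $\mathcal E^*$. By faithfulness, $R_B$ involves every variable of $\mathbf S\cup\{B\}$. So the product involves exactly the variables $\mathbf S\cup\{A,B\}$. Its two linear factors are unique up to scale. Among these variables, one factor is correlated only with $A$, and the other only with $B$. This recovers $\{A,B\}$ and $\mathbf S$.

The products for two distinct tests thus have variance 1 and correlation of absolute value $\kappa<1$. Let $M$ and $M'$ be their sample means.

Apply Lemma 1(ii) with $t=n^{1/10}$. Outside an event of probability $o(\alpha_n)$, rejection of both tests implies
$$\sqrt n\,|M\pm M'|\ge(2-o(1))\sqrt{\log n}$$
for one choice of sign. The summands are centered and sub-exponential, with variance at most $2+2\kappa$. Bernstein's inequality bounds the probability by $n^{-1/(1+\kappa)+o(1)}=o(\alpha_n)$.

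*Conclusion.* Up to probability $o(\alpha_n)$, at most one Insert test rejects. The search therefore leaves $\mathcal E^*$ with probability $(N+o(1))\alpha_n$, where $N$ counts the tests whose rejection alone triggers an insertion. For the three rules, these counts are $N_{\rm greedy}$, $N_{\rm safe}$ and $N_{\rm cons}$.

A search that leaves $\mathcal E^*$ cannot return, because its score strictly increases. Finally, whenever any Insert test rejects, $\mathcal E^*$ does not maximize BIC. ∎
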